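# Minimax Rates for Varying-Coefficient Cointegrating Regressions With an Exogenous Covariate

Claude

*Autonomous unpublished manuscript*

This article determines the minimax rate, including logarithmic factors, of every coefficient in a varying-coefficient regression with $p$ driftless, mutually noncointegrated $I(1)$ regressors and a fixed number of $I(0)$ regressors. Each coefficient has its own Hölder smoothness or is constant. The $d$-dimensional covariate is stationary, mixing, and independent of the regressors. There are two main findings. (a) The usual rates are attainable if and only if every coefficient of an integrated regressor has smoothness at least $d/2$. (b) Below this threshold all coefficients converge more slowly, and the two roughest coefficients of integrated regressors determine the loss of information, apart from one logarithm. If the $I(1)$ coefficients share smoothness $s<d/2$, the effective sample size for an $I(0)$ coefficient is $n^{1/2+s/d}$, $n^{2s/d}(\ln n)^2$, or $n^{2s/d}\ln n$, according as $p=1$, $p=2$, or $p\ge3$. For a single integrated regressor with drift, the threshold is $d$. When the $I(1)$ coefficients share an unknown smoothness in a known range, and the errors are independent of the covariate given the regressors, a data-driven method attains the driftless rates up to logarithms.

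KEY WORDS: Brownian occupation time; Functional-coefficient cointegration; Integrated time series; Minimax lower bound; Partially linear model.

## 1. INTRODUCTION

A standard way to relax linear cointegration is to let the coefficients depend on a stationary covariate:

$$Y_t=X_t^T\beta(Z_t)+u_t,\qquad 1\le t\le n. \tag{1.1}$$

Here $Z_t\in[0,1]^d$ and $X_t=(X_{1t},\dots,X_{qt})^T=(S_t^T,W_t^T)^T$. The $p$ components of $S_t$ are $I(1)$, and $W_t$ collects the $I(0)$ regressors and an intercept. Cai, Li, and Park (2009) and Xiao (2009) developed kernel estimators for this model. The familiar rates correspond to a sample size of $n^2$ for coefficients of $S_t$ and $n$ for coefficients of $W_t$. Cai, Li, and Park proposed a two-step method for reaching both. Li et al. (2017) obtained superconsistency when some coefficients of integrated regressors are constant.

Sun and Li (2011) studied cross-validation in (1.1), including the mixed and partially linear cases. They found that local constant and local linear fits call for bandwidths of different orders. They traced the gap to the sampling variability of the smoothing bias, which is negligible with stationary regressors. Phillips and Wang (2023) showed that this term requires corrections to earlier pointwise limit theory, and Wang and Phillips (2024) treated local polynomial fits.

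These results concern particular estimators of smooth coefficients. They leave open whether the extra variability is a defect of an estimator or a property of the model, and hence what a bandwidth selector should aim for. To our knowledge, no minimax theory is available for (1.1). With stationary data, a smooth component can often be estimated at its own rate despite a rougher one (Fan and Zhang 1999; van de Geer and Muro 2014).

We find the minimax rates for arbitrary Hölder orders $s_1,\dots,s_q$ when $\{Z_t\}$ is independent of the regressors. Part of the extra variability cannot be removed. A function of smoothness $s$ cannot be recovered from $n$ points more accurately than $n^{-s/d}$, and an integrated regressor multiplies this error by $\sqrt n$. If $s<d/2$, the product dominates $u_t$ on most dates. Information about the other coefficients then depends on how close the integrated regressors come to zero, so the rates involve occupation times of Brownian motion. The earlier results for a scalar covariate and twice differentiable coefficients lie above this threshold and do not conflict with ours.

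Our estimator builds on the multilevel residual correction that Wasilkowski and Woźniakowski (2007) and Krieg (2019) used for noiseless approximation. Its weights resemble those of random-coefficient regression (Hildreth and Houck 1968). The lower bound combines the van Trees inequality with a construction that makes rough coefficients act as separate noise on each observation.

Section 2 gives the assumptions, the rates, and the estimator. Section 3 treats drift and data-driven smoothing. The proofs are in two appendices.

## 2. MINIMAX RATES WITH $I(0)$ AND $I(1)$ REGRESSORS

### 2.1 The Parameter Space and Regularity Conditions

Fix $M>0$. For $0<s<\infty$, let $\mathcal H(s)$ contain the functions on $[0,1]^d$ whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $M$, and whose derivatives of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$. Let $\mathcal H(\infty)$ contain the constants in $[-M,M]$. The parameter space is $\mathcal B=\prod_{j\le q}\mathcal H(s_j)$.

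Write $a_j=s_j/d$, and label the integrated regressors so that $a_1\le\dots\le a_p$. Let $\|\cdot\|$ be the $L^2[0,1]^d$ norm and $\mathcal X=(X_1,\dots,X_n)$. The dimensions $p\ge1$, $q>p$, and $d$ are fixed. We use the following conditions.

**A1** $\{Z_t\}$ is strictly stationary and independent of $\mathcal X$. Its density satisfies $0<f_0\le f\le f_1<\infty$ on $[0,1]^d$. Its joint densities at any two or three distinct dates have a common bound. Its $\beta$-mixing coefficients decay faster than every power, and its $\rho$-mixing coefficients are summable.

**A2** (i) On a suitable probability space there is a $p$-dimensional Brownian motion $B$, with $B(0)=0$ and nonsingular covariance, such that $\max_{t\le n}|S_t-B(t)|=o_p(n^\epsilon)$ for every $\epsilon>0$.

(ii) The last component of $W_t$ is 1. There is a positive definite $\Omega$ such that, for every $\epsilon\in(0,1)$ and $k=\lceil n^\epsilon\rceil$,
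$$\max_{0\le i\le n-k}\Big|k^{-1}\sum_{t=i+1}^{i+k}W_tW_t^T-\Omega\Big|=o_p(1).$$

**A3** Given $\mathcal X$ and $\{Z_t\}$, the vector $(u_1,\dots,u_n)^T$ has mean zero, and the eigenvalues of its covariance matrix are at most $\sigma^2<\infty$.

The conditions on the law of $\{Z_t\}$ hold, for example, for a stationary Markov chain whose transition density is bounded above and away from zero. The density $f$ need not be known or smooth. Independence of $\{Z_t\}$ and $\mathcal X$ is the main restriction, and it is stronger than what the kernel literature usually imposes. Our lower bounds remain lower bounds in any larger model.

Assumption A2 covers nondegenerate stationary ARMA processes for $\Delta S_t$ and the nonconstant part of $W_t$, with iid innovations having all moments, $E\Delta S_t=0$, and $S_0=O_p(1)$; see Einmahl (1989) for the approximation. It does not restrict the dependence between $S_t$ and $W_t$. Assumption A3 permits serial correlation and heteroskedasticity. Endogeneity of the finite lead-and-lag form (Saikkonen 1991) is covered by placing those leads and lags of $\Delta S_t$ in $W_t$, with constant coefficients.

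### 2.2 Main Results

Define

$$R_1=n^{\min(a_1,1/2)},\qquad R_2=\min\{\sqrt n,\ (nR_1)^{a_2/(1+a_2)}\}, \tag{2.1}$$

with $R_2=\sqrt n$ if $p=1$ or $a_2=\infty$. Let $\nu=0$ if $R_2=\sqrt n$. If $R_2<\sqrt n$, let $\nu=1$ when $p\ge3$ and $a_3=a_2$, and let $\nu=2$ otherwise. The effective sample sizes and rates are

$$I_j=\begin{cases}nR_1^2,&j=1,\\ nR_1R_2,&2\le j\le p,\\ R_1R_2(\ln n)^\nu,&j>p,\end{cases}\qquad \delta_j=I_j^{-a_j/(2a_j+1)}, \tag{2.2}$$

where $\delta_j=I_j^{-1/2}$ if $a_j=\infty$.

**Theorem 2.1.** Let $s_1,\dots,s_q\in(0,\infty]$, and let A1 and A2 hold.

(i) Under A3, the estimator of Section 2.3 satisfies, for every $j$,
$$\sup_{\beta\in\mathcal B}E\big(\|\hat\beta_j-\beta_j\|^2\mid\mathcal X\big)=O_p(\delta_j^2).$$

(ii) Let the errors be iid $N(0,\sigma^2)$, $\sigma>0$, and independent of the regressors and the covariate. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\epsilon$,
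$$\inf_{\tilde\beta_j}\sup_{\beta\in\mathcal B}E\big(\|\tilde\beta_j-\beta_j\|^2\mid\mathcal X\big)\ge c\,\delta_j^2\quad\text{for every }j.$$
The infimum is over all estimators.

Appendix A contains the proof. Table 1 displays the three regimes, with $\chi=a_1+a_2(1+a_1)/(1+a_2)$.

*Table 1. Effective sample sizes $I_j$*

| Regime | $j=1$ | $2\le j\le p$ | $j>p$ |
|---|---|---|---|
| $a_1\ge1/2$ | $n^2$ | $n^2$ | $n$ |
| $a_1<1/2$, and $p=1$ or $a_2(1+2a_1)\ge1$ | $n^{1+2a_1}$ | $n^{3/2+a_1}$ | $n^{1/2+a_1}$ |
| $p\ge2$ and $a_2(1+2a_1)<1$ | $n^{1+2a_1}$ | $n^{1+\chi}$ | $n^{\chi}(\ln n)^\nu$ |

The first row shows that the familiar rates are optimal when $s_1\ge d/2$. In the other rows, every coefficient converges more slowly by a power of $n$. The column $j=1$ is to be expected: it gives the slower of Stone's (1982) rate for $n^2$ observations and the noiseless rate $n^{-a_1}$. The last two columns measure the cost that rough coefficients impose on the others.

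For example, take $d=3$, Lipschitz coefficients on all integrated regressors, and a constant intercept. The minimax rate for the intercept is
$$n^{-5/12}\ \ (p=1),\qquad n^{-1/3}(\ln n)^{-1}\ \ (p=2),\qquad n^{-1/3}(\ln n)^{-1/2}\ \ (p\ge3).$$
No two-step method or choice of bandwidth can restore the root-$n$ rate uniformly over this class.

### 2.3 A Rate-Optimal Estimator

For $j\le p$ put $R_j=\min(\sqrt n,1/\delta_j)$. This agrees with (2.1) and is nondecreasing in $j$. Let

$$v_t=1+\sum_{j\le p}X_{jt}^2/R_j^2. \tag{2.3}$$

Informally, $v_t$ is the residual variance left after the best possible fit. The information about $\beta_j$ should then be $\sum_tX_{jt}^2/v_t$. This information determines $R_j$, which in turn enters $v_t$. Equations (2.1) and (2.2) solve that circular relation.

*Folds.* Put $a_*=\min(1/2,a_1,\dots,a_q)$, $\gamma=a_*^2/4$, $b=\lceil n^\gamma\rceil$, and $L=\lceil(\ln n)^2\rceil$. Divide the dates into consecutive blocks of length $b$. A cycle assigns $k_0=L^2$ blocks to a fold $F_0$ and $k_l=\lceil L^2/l^2\rceil$ blocks to a fold $F_l$, for $1\le l\le L$. Each assigned block is followed by an unused block, so the cycle has length $P\le8L^2b$. Repeat the cycle through the sample, discarding the last one if it is incomplete. Fold $F_0$ is used only in Section 3.2.

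*Weights.* Let
$$J_l=\sum_{t\in F_l}X_tX_t^T/v_t,\qquad w_t=J_l^{-1}X_t/v_t\quad(t\in F_l).$$
If some $J_l$ is singular, set the estimator to zero. Otherwise,

$$\sum_{t\in F_l}w_tX_t^T=\mathrm{Id},\qquad \sum_{t\in F_l}w_{jt}^2v_t=(J_l^{-1})_{jj}. \tag{2.4}$$

*Updates.* Let $\Pi_{jl}$ be the $L^2$ projection onto piecewise polynomials on a partition into $m_{jl}$ equal cubes, and let $\Pi_{jl}(z,z')$ be its kernel. Starting from $\beta^{(L+1)}=0$, compute, for $l=L,\dots,1$,

$$\beta_j^{(l)}=\Pi_{jl}\beta_j^{(l+1)}+\frac1{f_1}\sum_{t\in F_l}w_{jt}\,\Pi_{jl}(\cdot,Z_t)\big\{Y_t-X_t^T\beta^{(l+1)}(Z_t)\big\}. \tag{2.5}$$

If $s_j=\infty$, use degree zero and $m_{jl}=1$. Otherwise use degree $\lceil s_j\rceil-1$, and let $m_{jl}$ be the largest $d$th power of a positive integer such that

$$m_{jl}(J_l^{-1})_{jj}\le\delta_j^2/C_1, \tag{2.6}$$

or 1 if there is none. The constant $C_1$ is given in Appendix A. Finally, $\hat\beta_j$ is $\beta_j^{(1)}$ truncated to $[-M,M]$.

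The first identity in (2.4) prevents the error in one coefficient from biasing another. That error contributes only variance, which the weights keep small. As in Sun and Li (2011), the bandwidths $m_{jl}^{-1/d}$ depend on the realized path of the regressors.

### 2.4 The Partially Linear Case

Suppose that one integrated regressor has a varying coefficient of smoothness $s$, and that the other integrated regressors have constant coefficients. This is the design in section 2.4 of Sun and Li (2011), with an intercept and a $d$-dimensional covariate. Under the conditions of Theorem 2.1, the minimax rate for the constant cointegrating coefficients is
$$n^{-1}\quad\text{if }s\ge d/2,\qquad n^{-3/4-s/(2d)}\quad\text{if }s<d/2.$$
Thus $s\ge d/2$ is necessary and sufficient for the rate $1/n$, although superconsistency survives for every $s>0$.

## 3. DRIFT AND UNKNOWN SMOOTHNESS

### 3.1 An Integrated Regressor With Drift

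A drift makes the regressor larger and stops it from returning to zero. Both effects increase the cost of a rough coefficient.

**Theorem 3.1.** Let $p=1$, and replace $B(t)$ in A2(i) by $\mu t+B(t)$, where $\mu\ne0$. Then both parts of Theorem 2.1 hold with
$$R_1=n^{\min(a_1,1)},\qquad I_1=nR_1^2,\qquad I_j=R_1\quad(j>1).$$
Here $\delta_j=I_j^{-a_j/(2a_j+1)}$ as before, and the estimator uses this $R_1$ in (2.3).

The $I(0)$ coefficients now keep their usual rates if and only if $s_1\ge d$. With three covariates and the customary smoothness $s_1=2$, the minimax rate for a constant intercept is only $n^{-1/3}$.

### 3.2 Data-Driven Weights and Bandwidths

Return to the driftless case. Suppose that $s_1=\dots=s_p$, and that all $s_j$ are unknown but lie in a known interval $[\underline s,\bar s]\subset(0,\infty)$. We choose the weights from a validation score and the bandwidths by the method of Lepskii (1991).

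Use $a_*=\min(1/2,\underline s/d)$ to construct the folds, and put $\lambda=\ln n$. Use polynomials of degree $\lceil\bar s\rceil-1$, with cell counts from $\{1,2^d,4^d,\dots\}$ that do not vary with $l$. Let $\bar m$ be the largest such count not exceeding $n/\lambda^6$, and $\underline m$ the smallest not below $n^{\gamma/a_*}$. For $R$ in the grid $\{2^{-i}\sqrt n:i\ge0\}\cap[n^{a_*/2},\infty)$, run (2.5) with $v_t=1+|S_t|^2/R^2$ and no truncation. Write $V_j(m)=m\max_{1\le l\le L}(J_l^{-1})_{jj}$, which depends on $R$.

1. Take $R=\sqrt n$. Give every $I(1)$ coefficient $m\le\bar m$ cells and every $I(0)$ coefficient $\underline m$ cells. This yields candidates $\hat\beta_j[m]$ for $j\le p$.
2. Let $\tilde\beta_S=(\hat\beta_j[\bar m])_{j\le p}$ and
$$CV=n^{-2}\sum_{t\in F_0}\{Y_t-S_t^T\tilde\beta_S(Z_t)\}^2.$$
Let $\hat R$ be the largest grid value with $R^2(CV+\lambda/n)\le1/\lambda$, or the smallest grid value if there is none.
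3. For each $j>p$, take $R=\hat R$. Give the $I(1)$ coefficients $\bar m$ cells, coefficient $j$ any count $m$ with $V_j(m)\le n^{-2\gamma}/\lambda$, and the others $\underline m$ cells. This yields candidates $\hat\beta_j[m]$ for $j>p$.
4. For each $j$, choose the smallest candidate $m$ such that $\|\hat\beta_j[m]-\hat\beta_j[m']\|^2\le8\lambda^3V_j(m')$ for all larger candidates $m'$. Call the resulting estimator $\check\beta_j$, and set it to zero if there are no candidates.

**Theorem 3.2.** Assume A1–A3, with errors independent of $\{Z_t\}$ given $\mathcal X$. Let $s_1=\dots=s_p$, and let every $s_j$ lie in $[\underline s,\bar s]$. Then, for some constant $C$,
$$\inf_{\beta\in\mathcal B}\Pr\big\{\|\check\beta_j-\beta_j\|\le\delta_j(\ln n)^C\text{ for all }j\big\}\to1.$$

Both theorems are proved in Appendix B. We do not determine whether the logarithmic loss can be removed, or whether adaptation is possible when $s_1,\dots,s_p$ differ.

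## APPENDIX A: PROOF OF THEOREM 2.1

The letters $c,C$ denote positive constants that do not depend on $n$ or $\beta$, and $\succeq$ is the positive semidefinite order. In the three regimes of Table 1, let $\mathcal N$ be, respectively,
$$\varnothing,\qquad\{1\},\qquad\{1\}\cup\{2\le j\le p:a_j=a_2\}.$$
Put $v_t^\circ=1+\sum_{j\in\mathcal N}X_{jt}^2/R_j^2$. Note that $\delta_j=1/R_j$ for $j\in\mathcal N$, that $n^{3\gamma}\le R_1$, and that $\delta_j\le n^{-2\gamma}$ for $j>p$.

### Proof of Theorem 2.1

Fix $\epsilon>0$. Lemma A.3 provides $K$ such that, for large $n$, the following hold with probability at least $1-\epsilon$:

$$\max_t|S_t|^2\le Kn,\qquad\max_t|W_t|^2\le n^{2\gamma}, \tag{A.1}$$

$$\sum_t\min\Big\{1,\frac{y^2}{1+X_{1t}^2/R_1^2}\Big\}\le K\sqrt nR_1y\quad\text{for all }y>0, \tag{A.2}$$

$$\sum_tX_{jt}^2/v_t^\circ\le KI_j\quad(1\le j\le q), \tag{A.3}$$

$$J_l\succeq\frac{\operatorname{diag}(I_1,\dots,I_q)}{K\max(l,1)^2}\quad(0\le l\le L). \tag{A.4}$$

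We condition on such a path $\mathcal X$, and let $c,C$ depend on $K$.

*Part (i).* Given $\{Z_t\}$, the estimator $\beta_j^{(1)}$ is linear in the responses. By A3, its conditional risk is therefore at most its risk under iid $N(0,\sigma^2)$ errors. Truncation does not increase the loss and bounds it by $4M^2$.

The joint law of the assigned blocks of $\{Z_t\}$ differs in total variation from the product of their laws by at most $n$ times the $\beta$-mixing coefficient at lag $b$ (Yu 1994). This is smaller than every power of $n$. It thus suffices to bound the risk of $\beta_j^{(1)}$ with independent blocks and independent Gaussian errors.

Let $\varepsilon_j=1/R_j$ for $j\le p$ and $\varepsilon_j=n^{-\gamma}$ for $j>p$. Then $\delta_j\le\varepsilon_j$, and (A.1) gives $\sum_j\varepsilon_j^2X_{jt}^2\le v_t$. Define
$$e_{jl}=E\|\beta_j^{(l)}-\beta_j\|^2,\qquad \mathcal E_l=\sum_je_{jl}/\varepsilon_j^2,$$
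$$\Delta_{jl}=\|\beta_j-\Pi_{jl}\beta_j\|^2,\qquad V_{jl}=m_{jl}(J_l^{-1})_{jj}.$$
With $\kappa=(1-f_0/f_1)^2<1$, Lemma A.1 shows that

$$e_{jl}\le\kappa e_{j,l+1}+\Delta_{jl}+C_0V_{jl}(1+\mathcal E_{l+1}). \tag{A.5}$$

In (2.6), take any $C_1\ge2qC_0/(1-\kappa)$.

If $s_j<\infty$, then $\delta_j^2I_j=\delta_j^{-1/a_j}$ grows at least as a power of $n$. Hence (2.6) is feasible, and (A.4) gives $m_{jl}\ge c\,l^{-2}\delta_j^{-1/a_j}$. Taylor's theorem yields $\Delta_{jl}\le Cm_{jl}^{-2a_j}\le Cl^{4a_j}\delta_j^2$. If $s_j=\infty$, then $\Delta_{jl}=0$, $V_{jl}\le Kl^2\delta_j^2$, and $\delta_j\le n^{-\gamma}\varepsilon_j$. In both cases, for some fixed $A$ and large $n$,
$$\Delta_{jl}+V_{jl}\le Cl^A\delta_j^2,\qquad V_{jl}\le\varepsilon_j^2/C_1.$$

Divide (A.5) by $\varepsilon_j^2$ and sum over $j$. With $\kappa_1=(1+\kappa)/2$, this gives $\mathcal E_l\le\kappa_1\mathcal E_{l+1}+Cl^A$. Since $\mathcal E_{L+1}\le Cn^2$, we have $\mathcal E_{l+1}\le C(l^A+n^2\kappa_1^{L-l})$. Inserting this in (A.5) and iterating,
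$$e_{j1}\le\kappa^LM^2+C\delta_j^2\sum_{l=1}^L\kappa_1^{l-1}l^A\big(l^A+n^2\kappa_1^{L-l}\big)\le C\delta_j^2,$$
because $\kappa_1^L$ is smaller than every power of $n$. This proves (i).

*Part (ii).* Fix the target index $k$. Put $\mathcal N'=\mathcal N\setminus\{k\}$ if $k\ne1$, and $\mathcal N'=\varnothing$ if $k=1$. Let $v'_t=1+\sum_{j\in\mathcal N'}X_{jt}^2/R_j^2$.

We use a prior built from independent variables $\xi$ with density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. For $j\in\mathcal N'$, let $\beta_j=\sum_{i:j(i)=j}\xi_i\psi_i$, with the functions of Lemma A.2. For the target, let $\beta_k=\tau\sum_Q\xi_Q\phi_Q$, where $Q$ runs over a partition into cubes of side $h$, as follows:

- If $s_k<\infty$, the $\phi_Q$ are rescaled copies of a fixed nonzero smooth bump with values in $[0,1]$, supported inside $Q$. Take $h^{-1}=\lceil(C_2\delta_k^2I_k)^{1/d}\rceil$ and $\tau=c_0h^{s_k}$.
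- If $s_k=\infty$, take $h=1$, $\phi_Q\equiv1$, and $\tau=\delta_k/\sqrt{C_2}$.

All other coefficients are zero. For small $c_0$, any fixed $C_2\ge1$, and large $n$, the prior is supported on $\mathcal B$. Also $\tau\le\delta_k$ and $\tau\asymp\delta_k$.

Condition on $\{Z_t\}$. Lemma A.2 gives a finite set $\mathcal I$ and numbers $T_t\ge1$, with $ET_t^2\le C$, such that the vectors $\zeta_i=(X_{j(i),t}\psi_i(Z_t))_{t\le n}$ satisfy

$$\mathrm{Id}+\sum_{i\in\mathcal I}\zeta_i\zeta_i^T\succeq c\operatorname{diag}(v'_t/T_t^2). \tag{A.6}$$

Reveal all prior variables except $\xi_Q$ and $\{\xi_i:i\in\mathcal I\}$. This cannot increase the Bayes risk. What remains is a Gaussian linear model whose design matrix $G$ has columns $\zeta_Q=(\tau X_{kt}\phi_Q(Z_t))_{t\le n}$ and $\zeta_i$, $i\in\mathcal I$.

The multivariate van Trees inequality (Gill and Levit 1995) bounds the Bayes error matrix of any estimator below by $(\pi^2\mathrm{Id}+G^TG/\sigma^2)^{-1}$. Taking a Schur complement and using (A.6),
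$$E\big[(\tilde\xi_Q-\xi_Q)^2\mid\{Z_t\}\big]\ge\Big[\pi^2+\zeta_Q^T\Big(\sigma^2\mathrm{Id}+\pi^{-2}\sum_{i\in\mathcal I}\zeta_i\zeta_i^T\Big)^{-1}\zeta_Q\Big]^{-1}\ge\frac c{1+\sum_{t:Z_t\in Q}x_t},$$
where $x_t=\tau^2X_{kt}^2T_t^2/v'_t$.

Apply this to $\tilde\xi_Q=\langle\tilde\beta_k,\phi_Q\rangle/(\tau\|\phi_Q\|^2)$. Bessel's inequality and the bound $(1+\sum x_t)^{-1}\ge1-\sum\min(1,x_t)$ show that the Bayes risk for $\beta_k$ is at least

$$c\tau^2\Big\{1-h^d\sum_tE\min(1,x_t)\Big\}. \tag{A.7}$$

We bound the sum in three cases.

- If $k\notin\mathcal N$, which includes $s_k=\infty$, then $v'_t=v_t^\circ$. By (A.3) the sum is at most $C\tau^2I_k$.
- If $k=1\in\mathcal N$, the sum is at most $n=\delta_1^2I_1$.
- If $k\in\mathcal N\setminus\{1\}$, then $v_t^\circ=v'_t+\delta_k^2X_{kt}^2$. Hence $\min(1,x_t)\le2T_t^2\delta_k^2X_{kt}^2/v_t^\circ$, and the sum is at most $C\delta_k^2I_k$.

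These constants do not depend on $C_2$. For large $C_2$, the braces in (A.7) are therefore at least $1/2$. This proves (ii). ∎

**Lemma A.1.** Assume A1 within blocks, independent blocks, and iid $N(0,\sigma^2)$ errors independent of them. For any $v_t\ge1$ and $\varepsilon_j>0$ with $\sum_j\varepsilon_j^2X_{jt}^2\le v_t$, and any cell counts, all determined by $\mathcal X$, the recursion (2.5) satisfies (A.5). The constant $C_0$ depends only on $\sigma$, $f_1$, $d$, the polynomial degrees, and the sum of the $\rho$-mixing coefficients.

*Proof.* Condition on the folds already used, so that $g=\beta-\beta^{(l+1)}$ is fixed. Write $\Pi=\Pi_{jl}$. By (2.4), the second term of (2.5) has mean $\Pi(fg_j/f_1)$. Thus
$$\beta_j-\beta_j^{(l)}=(\beta_j-\Pi\beta_j)+\Pi\{(1-f/f_1)g_j\}-U,$$
where $U$ has mean zero. The three terms are orthogonal in expectation, and the second has squared norm at most $\kappa\|g_j\|^2$.

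An orthonormal basis $\{\varphi_i\}$ of the range of $\Pi$ satisfies $\sum_i\varphi_i^2\le Cm_{jl}$. Summability of the $\rho$-mixing coefficients gives $\operatorname{var}(\sum_tH_t(Z_t))\le C\sum_tEH_t(Z_t)^2$ for any functions $H_t$. Applying this to each coordinate of $U$,
$$E\|U\|^2\le Cm_{jl}\sum_{t\in F_l}w_{jt}^2\big\{\sigma^2+E(X_t^Tg(Z_t))^2\big\}.$$
By the Cauchy–Schwarz inequality, $E(X_t^Tg(Z_t))^2\le f_1v_t\sum_k\|g_k\|^2/\varepsilon_k^2$. Now use the second identity in (2.4) and take expectations. ∎

**Lemma A.2.** Assume A1, (A.1), and (A.2). Let $\mathcal N'\subset\mathcal N$ be empty or contain 1. There are countably many nonrandom functions $\psi_i$, with labels $j(i)\in\mathcal N'$, such that $\sum_{i:j(i)=j}\xi_i\psi_i\in\mathcal H(s_j)$ whenever all $|\xi_i|\le1$. Moreover, (A.6) holds almost surely for a finite set $\mathcal I$ and numbers $T_t\ge1$, determined by $\mathcal X$ and $\{Z_t\}$, with $\max_tE(T_t^2\mid\mathcal X)\le C$.

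*Proof.* The empty case is trivial. Otherwise $2s_1<d$. If $\mathcal N'\ne\{1\}$, we also have $a_1+a_2<a_1+1/(1+2a_1)<1$. Choose $\eta>0$ such that $2(s_1+\eta)<d$ and, in the latter case, $s_1+s_2+3\eta<d$.

For $j\in\mathcal N'$ and $l\ge0$, put
$$h_{jl}=2^{-l}/\lceil R_j^{1/s_j}\rceil,\qquad\tau_{jl}=c_0R_j^{-1}2^{-l(s_j+\eta)}.$$
By (2.1), $h_{10}^d\asymp1/n$, and $h_{j0}^d\asymp R_2/(nR_1)$ for $j\ne1$.

For each cube $Q$ in the partition of side $h_{jl}$, take a rescaled copy of a fixed smooth bump that has values in $[0,1]$, equals 1 on $Q$, and vanishes outside the concentric cube of triple side. Let $\psi_{jlQ}$ be $\tau_{jl}$ times this bump. At a fixed level the supports have bounded overlap, so level $l$ contributes at most $C\tau_{jl}h_{jl}^{-s_j}\le Cc_02^{-l\eta}$ to the Hölder norm. The first assertion follows for small $c_0$. Below, distances between covariate values are in the maximum norm.

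*Step 1: The roughest coefficient.* Let $l_1(t)$ be the least $l$ such that no other $Z_{t'}$ lies within $2h_{1l}$ of $Z_t$. At that level, the bump whose cube contains $Z_t$ vanishes at every other observation. Include these bumps in $\mathcal I$. With the identity matrix they contribute

$$\operatorname{diag}(\bar v_t),\qquad\bar v_t=1+X_{1t}^2\tau_{1,l_1(t)}^2. \tag{A.8}$$

The bounded pair densities give

$$\Pr\{l_1(t)>l\}\le Cnh_{1l}^d\le C2^{-ld}. \tag{A.9}$$

*Step 2: The remaining coefficients.* Fix $j\in\mathcal N'\setminus\{1\}$. Define
$$\Lambda_l(t)=\sum_{t'\ne t}1\{|Z_{t'}-Z_t|\le2h_{jl}\}\,\tau_{jl}^2X_{jt'}^2/\bar v_{t'}.$$
Let $l_j(t)$ be the least $l$ with $\Lambda_l(t)\le2^{-\eta l}$. It is finite because the $Z_t$ are almost surely distinct. Call $t$ *active* if $\tau_{j,l_j(t)}^2X_{jt}^2>\bar v_t$.

For each active $t$, include in $\mathcal I$ the bump $i(t)$ of level $l_j(t)$ whose cube contains $Z_t$. Two active dates cannot select the same bump, since each would contribute more than 1 to the other's $\Lambda_l$. For $x\in\mathbb R^n$, an active $t$, and $l=l_j(t)$, the Cauchy–Schwarz inequality gives
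$$\tau_{jl}^2X_{jt}^2x_t^2\le2(\zeta_{i(t)}^Tx)^2+2\cdot2^{-\eta l}\sum_{t':\,\psi_{i(t)}(Z_{t'})\ne0}\bar v_{t'}x_{t'}^2.$$
Sum over active dates, using bounded overlap at each level and $\sum_l2^{-\eta l}<\infty$. For inactive dates the left side is at most $\bar v_tx_t^2$. Therefore,

$$\operatorname{diag}(\bar v_t)+\sum_{t\text{ active}}\zeta_{i(t)}\zeta_{i(t)}^T\succeq c\operatorname{diag}\big(X_{jt}^2\tau_{j,l_j(t)}^2\big). \tag{A.10}$$

Adding (A.8) and the inequalities (A.10) proves (A.6), with $T_t=\max_{j\in\mathcal N'}2^{l_j(t)(s_j+\eta)}$.

*Step 3: Moments.* By (A.9), the term $j=1$ of $T_t$ has a bounded second moment. Let $j\ne1$. If $l_1(t')=i\ge1$, then either $Z_t$ or a third observation lies within $2h_{1,i-1}$ of $Z_{t'}$. The bounded pair and triple densities give, also for $i=0$,
$$\Pr\{|Z_{t'}-Z_t|\le2h_{jl},\ l_1(t')=i\}\le C\min(h_{jl},h_{1i})^d+Ch_{jl}^d2^{-id}\le Ch_{jl}^d2^{-d(i-l)_+},$$
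where we used $h_{10}\le Ch_{j0}$. On this event, $\bar v_{t'}\ge c\,4^{-i(s_1+\eta)}(1+X_{1t'}^2/R_1^2)$.

For nonnegative variables, $\Pr(\sum y_{t'}>1)\le\sum E\min(1,y_{t'})$. Apply this to $2^{\eta l}\Lambda_l(t)$, split according to $l_1(t')=i$, and use (A.1) and (A.2):
$$\begin{aligned}\Pr\{l_j(t)>l\}&\le C\sum_{i\ge0}h_{jl}^d2^{-d(i-l)_+}\cdot\sqrt nR_1\cdot2^{\eta l/2}\tau_{jl}\sqrt n\,2^{i(s_1+\eta)}\\&\le CnR_1h_{jl}^d\tau_{jl}2^{l(s_1+3\eta/2)}\le C2^{-l(d+s_2-s_1-\eta/2)}.\end{aligned}$$
The quantity $d+s_2-s_1-\eta/2$ exceeds $2(s_2+\eta)$, so $ET_t^2\le C$. ∎

**Lemma A.3.** Under A2, for every $\epsilon>0$ there is $K$ such that (A.1)–(A.4) hold with probability at least $1-\epsilon$ for large $n$.

*Proof.* Property (A.1) follows from A2, with windows of length $b$. Regard $v$ and $v^\circ$ as functions on $\mathbb R^p$, so that $v_t=v(S_t)$. With probability tending to 1, $|S_t-B(r)|\le n^{2\gamma}$ whenever $|t-r|\le P$ and $0\le r\le n$.

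The functions $\sqrt v$, $\sqrt{v^\circ}$, and $(1+x_1^2/R_1^2)^{1/2}$ are at least 1 and have Lipschitz constant at most $1/R_1$. Their values at $S_t$ and $B(r)$ are therefore within a factor $1+o(1)$. Thus (A.2) and (A.3) follow from Lemma A.4(a) and (b). For $j\le p$, replacing the numerator costs at most $Cn^{1+4\gamma}=o(I_1)$. For $j>p$, cover the sample by windows of length $b$ and apply A2(ii).

For (A.4), write $x=(x_S^T,x_W^T,x_0)^T$, where $x_0$ multiplies the intercept. Take a block and any real time $r$ in its cycle. Replace $S_t$ by $B(r)$, using $(y+z)^2\ge y^2/2-z^2$, and absorb $x_S^TB(r)$ into the intercept. Then A2(ii) gives
$$\frac1b\sum_{t\in\text{block}}\frac{(x^TX_t)^2}{v_t}\ge c\,\frac{|x_W|^2+(x_0+x_S^TB(r))^2}{v(B(r))}-n^{4\gamma}|x_S|^2.$$
Average over $r$ in the cycle and sum over the blocks of $F_l$. The complete cycles cover $[0,n/2]$, so
$$x^TJ_lx\ge\frac{k_lb}P\Big[c\int_0^{n/2}\frac{|x_W|^2+(x_0+x_S^TB)^2}{v(B)}\,dr-n^{1+4\gamma}|x_S|^2\Big].$$
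Since $k_lb/P\ge1/\{8\max(l,1)^2\}$, Lemma A.4(c) and (d) complete the proof. ∎

**Lemma A.4.** For every $\epsilon>0$ there is $K$ such that, for large $n$, the following hold with probability at least $1-\epsilon$:

(a) $\int_0^n\min\{1,y^2/(1+B_1^2/R_1^2)\}\,dr\le K\sqrt nR_1y$ for all $y>0$;

(b) $\int_0^nB_j^2/v^\circ(B)\,dr\le KI_j$ for $j\le p$, and $\int_0^ndr/v^\circ(B)\le KI_q$;

(c) $\int_0^{n/2}dr/v(B)\ge I_q/K$;

(d) $\int_0^{n/2}(x_0+x^TB)^2/v(B)\,dr\ge(I_qx_0^2+\sum_{j\le p}I_jx_j^2)/K$ for all $(x_0,x)\in\mathbb R^{1+p}$.

*Proof.* We use standard properties of local time and of the planar skew product (Revuz and Yor 1999). Write $\lesssim$ for an inequality that holds with probability arbitrarily close to 1, for a suitable constant and all large $n$. Put $\rho=R_1/R_2\le1$ and
$$\omega_\rho(\vartheta)=\rho/(\cos^2\vartheta+\rho^2\sin^2\vartheta).$$
This positive function has average 1 on the circle. For $z\in\mathbb R^2$ with polar angle $\vartheta$,

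$$(z_1^2/R_1^2+z_2^2/R_2^2)^{-1}=R_1R_2\,\omega_\rho(\vartheta)/|z|^2. \tag{A.11}$$

Let $\bar B(r)=B(nr)/\sqrt n$, which has the law of $B$. A subscript "$-$" denotes deletion of the first coordinate.

*Step 1: Part (a).* The local time of $B_1$ up to time $n$ is $O_p(\sqrt n)$, uniformly over levels. Since $\int\min(1,y^2R_1^2/x^2)\,dx=4yR_1$, the occupation formula gives (a).

*Step 2: Part (b).* If $\mathcal N=\varnothing$, use $\sup_{r\le n}|B(r)|^2\lesssim n$. If $1\in\mathcal N$, the case $j=1$ follows from $B_1^2/v^\circ\le R_1^2$. If $\mathcal N=\{1\}$, the other cases follow from (a) with $y=1$. It remains to treat $R_2<\sqrt n$.

For $r\le R_2^2$ we have $E\{1/v^\circ(B(r))\}\le CR_1/\sqrt r$. For $r>R_2^2$, bound the Gaussian density and integrate first over $x_1$. Using two coordinates gives
$$E\frac1{v^\circ(B(r))}\le\frac{CR_1}r\int_{\mathbb R}\frac{e^{-cx^2/r}\,dx}{(1+x^2/R_2^2)^{1/2}}\le\frac{CR_1R_2\ln n}r.$$
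If $\nu=1$, using three coordinates gives instead
$$E\frac1{v^\circ(B(r))}\le\frac{CR_1R_2}{r^{3/2}}\int_{\mathbb R^2}\frac{e^{-c|x|^2/r}}{|x|}\,dx\le\frac{CR_1R_2}r.$$
Integration over $r$ and Markov's inequality prove the second bound in (b).

For $2\le j\le p$, a first-moment bound could lose a logarithm because of rare visits near the origin. Let $z(r)=(\bar B_1(r),\bar B_2(r))$ have angle $\vartheta_r$, and put
$$A_i=\int_{2^{-i-1}}^{2^{-i}}\omega_\rho(\vartheta_r)|z(r)|^{-2}\,dr,\qquad i\ge0.$$
By scaling, the $A_i$ have a common law.

For $k\ge1$, the probability that $z$ hits the disc $\{|z|\le e^{-k}\}$ during $[1/2,1]$ is at most $C/k$. Indeed, its expected time in the disc during $[1/2,2]$ is at most $Ce^{-2k}$, whereas its expected time there in the unit interval after a hit is at least $cke^{-2k}$. In polar coordinates, the part of $A_0$ accumulated outside the disc has mean at most $Ck$. Hence $\Pr(A_0>y)\le C/k+Ck/y$, and $k=\sqrt y$ gives $\Pr(A_0>y)\le Cy^{-1/2}$, uniformly in $\rho$.

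A union bound over the events $\{A_i>y2^{i/4}\}$ now gives $\sum_i2^{-i/2}A_i\lesssim1$. Also $\sup_{r\le1}\bar B_j(r)^2/\sqrt r<\infty$ almost surely. By (A.11),
$$\int_0^nB_j^2/v^\circ(B)\,dr\lesssim nR_1R_2\sum_i2^{-i/2}A_i\lesssim I_j.$$

*Step 3: Two bounds for the quadratic form.* Let $\mathcal Q$ be the integral in (d). Since $v(B)\lesssim n/R_1^2$ on $[0,n]$, and the Gram matrix of $(1,\bar B)$ on $[0,1/2]$ is almost surely positive definite,

$$\mathcal Q\gtrsim nR_1^2x_1^2. \tag{A.12}$$

Next let $\Gamma(y)$ be the Gram matrix of $(1,\bar B_-)$ on the set $\{r\le1/2:|\bar B_1(r)|\le y\}$. As $y\to0$, $\Gamma(y)/y$ converges almost surely to a positive multiple of the Gram matrix under the local time measure of $\bar B_1$ at zero.

This limit is positive definite. On the zero set of $\bar B_1$, the process $\bar B_-$ equals its residual from regression on $\bar B_1$, which is a nonsingular Brownian motion independent of $\bar B_1$. Given $\bar B_1$, its values at $p$ distinct positive times in the support of the local time are almost surely affinely independent. Since $\Gamma$ is nondecreasing, it follows that $\inf_{0<y\le1}\lambda_{\min}(\Gamma(y))/y>0$ almost surely.

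On the set where $|B_1|\le\rho\sqrt n$, we have $v(B)\lesssim n/R_2^2$. This set has measure $\lesssim n\rho$, and $(x_1B_1)^2\le n\rho^2x_1^2$ on it. Restricting $\mathcal Q$ to this set gives
$$R_1R_2(x_0^2+n|x_-|^2)\lesssim\mathcal Q+nR_1R_2\rho^2x_1^2.$$
Since $R_1R_2\rho^2\le R_1^2$, (A.12) yields

$$\mathcal Q\gtrsim R_1R_2x_0^2+\sum_{j\le p}I_jx_j^2. \tag{A.13}$$

Taking $x=0$ proves (c) when $\nu=0$.

*Step 4: Part (c) when $\nu=1$.* For $i\ge1$, let
$$E_i(y)=\{r\in[2^{-i-1},2^{-i}]:|\bar B_1(r)|\le y2^{-i/2},\ |\bar B(r)|\le2^{-i/2}\},$$
and let $G_i=\inf_{0<y\le1}2^i\operatorname{Leb}(E_i(y))/y$. Brownian scaling is ergodic, so the bounded sequence $G_i$ is stationary and ergodic. Also $EG_i>0$, because with positive probability the path stays in the indicated ball while $\bar B_1$ accumulates local time at zero.

If $2^{-i}\ge R_2^2/n$, then $v(B(nr))\le3n2^{-i}/R_2^2$ on $E_i(\rho)$. This set therefore contributes at least $R_1R_2G_i/3$ to the integral in (c). There are at least $c\ln n$ such indices, and the ergodic theorem gives (c).

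*Step 5: Part (c) when $\nu=2$.* Put $R_3=\sqrt n$ if $p=2$. Then $N=R_3/R_2$ is a positive power of $n$. On $[0,R_2R_3]\subset[0,n/2]$, the terms with $j\ge3$ in $v(B)$ are uniformly $o_p(1)$. Because $R_1\le R_2$, a triangular change of variables lets us take $(B_1,B_2)$ standard, at the cost of a constant. After scaling space by $R_2$ and time by $R_2^2$, (A.11) shows that it suffices to prove
$$\int_0^N1\{|z(r)|\ge1\}\,\omega_\rho(\vartheta_r)|z(r)|^{-2}\,dr\gtrsim(\ln N)^2$$
for a standard planar Brownian motion $z$.

Follow $z$ from its first hit of radius $N^{1/4}$ until it leaves $\{1<|z|<N^{1/3}\}$. This ends before time $N$ with probability tending to 1. In the clock $\int|z|^{-2}dr$, the logarithm of the radius and the angle are Brownian motions. The duration in this clock is thus $(\ln N)^2$ times a positive variable with a fixed law.

The time-changed angle $\tilde\vartheta$ starts from the uniform law. The Fourier coefficients of $\omega_\rho$ are bounded by 1. Hence, for nonrandom $H$, the integral $\int_0^H\omega_\rho(\tilde\vartheta_r)\,dr$ has mean $H$ and variance at most $\sum_{k\ne0}4H/k^2$. Take $H=c(\ln N)^2$ with $c$ small and apply Chebyshev's inequality. This proves (c).

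*Step 6: Part (d).* By (c), then (b) with $v\ge v^\circ$, and then (A.13),
$$I_qx_0^2\lesssim\int_0^{n/2}\frac{x_0^2}{v(B)}\,dr\le2\mathcal Q+2\int_0^n\frac{(x^TB)^2}{v(B)}\,dr\lesssim\mathcal Q+\sum_{j\le p}I_jx_j^2\lesssim\mathcal Q.$$
Together with (A.13), this proves (d). ∎

## APPENDIX B: PROOFS OF THEOREMS 3.1 AND 3.2

### Proof of Theorem 3.1

Let $D(r)=\mu r+B(r)$ and $v(x)=1+x^2/R_1^2$. With probability tending to 1, $|D(r)|\le CR_1$ for $r\le R_1$, and $|\mu|r/2\le|D(r)|\le2|\mu|r$ for $r\ge R_1$. Therefore, for every $\alpha>1$,

$$\int_0^{n/2}\frac{dr}{v(D)}\ge cR_1,\qquad\int_0^nv(D)^{-\alpha/2}\,dr\le CR_1. \tag{B.1}$$

Let $\mathcal Q=\int_0^{n/2}(x_0+x_1D)^2/v(D)\,dr$. Since $v(D)\le Cn^2/R_1^2$ and $D(nr)/n\to\mu r$ uniformly, we have $\mathcal Q\ge cnR_1^2x_1^2$. Since $\int_0^nD^2/v(D)\,dr\le nR_1^2$, Step 6 of Lemma A.4 then gives $\mathcal Q\ge cR_1x_0^2$.

The oscillation of $D$ over a cycle is $o_p(n^{2\gamma})$. The proof of Lemma A.3 therefore gives (A.4) with the new $I_j$. The proof of Theorem 2.1(i) used only (A.4), the bound on $W_t$, and the stated inequalities between $\delta_j$ and $\varepsilon_j$. All of these still hold, which proves the upper bound.

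For the lower bound we use the argument leading to (A.7). If $k=1$, take $\mathcal N'=\varnothing$. Then $\sum_t\min(1,x_t)\le\min(n,C\tau^2n^3)$, which is the required bound. If $k>1$ and $a_1\ge1$, again take $\mathcal N'=\varnothing$, and use $\sum_tX_{kt}^2\le Cn$.

If $k>1$ and $a_1<1$, choose $\alpha\in(1,2]$ and $\eta>0$ with $\alpha(s_1+\eta)<d$. Use the bumps of Lemma A.2 for $\beta_1$ alone. Their construction, (A.8), and (A.9) do not require $2s_1<d$. Thus (A.7) holds with $x_t=\tau^2X_{kt}^2/\bar v_t$. With $T_t=2^{l_1(t)(s_1+\eta)}$, (A.9) gives $ET_t^\alpha\le C$, so
$$E(1/\bar v_t)\le E\min(1,CT_t^2/v_t)\le Cv_t^{-\alpha/2}.$$
By A2(ii) and (B.1), $\sum_tEx_t\le C\tau^2R_1=C\tau^2I_k$. This proves the lower bound. ∎

### Proof of Theorem 3.2

As in Appendix A, we may take the assigned blocks to be independent. Second moments of the linear estimators may be bounded using iid Gaussian errors. We condition on a path satisfying Lemma A.3 both for the true smoothness and for $s_1=\dots=s_p=d/2$. These two cases correspond to $R=R_1$ and $R=\sqrt n$. The exponents of $\lambda$ below do not depend on $K$.

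*Step 1: Risks of the candidates.* Write $J_l(R)$ to display the weights. Since $J_l(R)\succeq(R^2/n)J_l(\sqrt n)$, (A.4) gives
$$V_j(m)\le Cm\lambda^4/(nR^2)\quad(j\le p),\qquad V_j(m)\le Cm\lambda^4/R^2\quad(j>p).$$
Take $\varepsilon_j=1/R$ for $j\le p$ and $\varepsilon_j=n^{-\gamma}$ for $j>p$. Because $\gamma(2+1/a_*)<a_*$, every run in Section 3.2 has $V_j\le\varepsilon_j^2/\lambda$ for all $j$ and large $n$.

The squared biases $\Delta_j$ do not depend on $l$. Iterating (A.5) as before gives
$$e_{j1}\le C\Big\{\Delta_j+V_j\Big(1+\sum_k\Delta_k/\varepsilon_k^2\Big)\Big\}.$$
The remainder from the starting value is absorbed because $V_j\ge c/n^2$.

Coefficients with $\underline m$ cells have $\Delta_k\le C\varepsilon_k^2$. Let $\bar\Delta$ be the total squared bias of the $I(1)$ coefficients with $\bar m$ cells. Using their common smoothness, we obtain
$$E\|\hat\beta_j[m]-\beta_j\|^2\le C\{m^{-2a_j}+V_j(m)\}$$
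for $j\le p$, and also for $j>p$ at every grid value with $R^2\bar\Delta\le1$. There are $O(\lambda^2)$ such candidates. By Markov's inequality, with probability tending to 1 they all satisfy

$$\|\hat\beta_j[m]-\beta_j\|^2\le\lambda^3\{m^{-2a_j}+V_j(m)\}. \tag{B.2}$$

*Step 2: The validation score.* Let $g=(\beta_j)_{j\le p}-\tilde\beta_S$. Since $\tilde\beta_S$ is piecewise polynomial on $\bar m$ cells,
$$\bar\Delta\le\|g\|^2,\qquad\sup|g|^2\le C(1+\bar m\|g\|^2).$$
By (B.2), $\|g\|^2\le\lambda^C/R_1^2$.

Condition on the errors and on the folds $F_1,\dots,F_L$, and put $H=\sum_{t\in F_0}(S_t^Tg(Z_t))^2$. By (A.1) and (A.4), $EH\asymp n^2\|g\|^2$ and $\operatorname{var}(H)\le Cn^3\sup|g|^2\|g\|^2$. If $\|g\|^2\ge\lambda/n$, then
$$\operatorname{var}(H)/(EH)^2\le C(1/\lambda+\bar m/n)\to0.$$
The remaining part of the residuals, due to $W_t$ and $u_t$, has sum of squares $O_p(n)$. Consequently, with probability tending to 1,
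$$\bar\Delta\le C(CV+\lambda/n),\qquad CV\le\lambda^C/R_1^2.$$
It follows that $\hat R^2\bar\Delta\le1$ and $\hat R\ge R_1\lambda^{-C}$. The first inequality makes (B.2) applicable at $\hat R$. The second gives $J_l(\hat R)\succeq\lambda^{-C}J_l(R_1)$. Since also $J_l(\sqrt n)\succeq J_l(R_1)$, all candidates used satisfy $V_j(m)\le m\lambda^C/I_j$.

*Step 3: Selection.* Let $m^*$ be the smallest cell count with $m^{-2a_j}\le V_j(m)$. As $V_j$ is linear in $m$, Step 2 gives $V_j(m^*)\le\lambda^C\delta_j^2$.

Suppose that $m^*$ is a candidate. For $j>p$ this holds for large $n$, because $\delta_j\le n^{-2\gamma}$. By (B.2), $m^*$ passes all its comparisons, so the selected count is at most $m^*$. Comparing the selected estimator with $\hat\beta_j[m^*]$ bounds its squared error by $C\lambda^3V_j(m^*)$.

The only other possibility is $j\le p$ and $m^*>\bar m$. Comparison with $\hat\beta_j[\bar m]$ then bounds the squared error by
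$$C\lambda^3\bar m^{-2a_1}\le\lambda^Cn^{-2a_1}\le\lambda^C\delta_j^2.$$
All bounds are uniform over $\mathcal B$, and the excluded paths have arbitrarily small probability. ∎
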